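# Sampled-data Control under Markovian Delays: First-order Models Are the Worst Case on a Delay Interval

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the order of a Markov delay model limits the performance of a linear sampled-data system with state measurements and time-stamped delays shorter than the sampling period. If the delays range over an interval, first-order models are already as harmful as an adversary. The supremum of the optimal mean-square rate over first-order chains with smooth positive transition densities equals the optimal rate against arbitrary delay sequences, even when a smooth positive stationary density is prescribed. If this rate is below one, first-order chains with suitable initial delays also approach the min-max linear quadratic cost. On any compact delay set, chains of order $p\ge1$ reach the adversarial rate up to the factor $(pd)^{2/p}$, where $d$ is the total number of states and inputs. This exponent is optimal up to a constant when $p\ge2$ and $d\ge24p$. For two-valued delays, every order defeats some plant that is stabilizable under all chains of lower order.

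## 1. Introduction

The delays of successive packets in a networked control system are usually correlated. If packets carry time stamps, the controller can use past delays to predict future ones, and linear quadratic (LQ) controllers of this kind have been designed for stochastic delay models [11, 13]. Wakaiki, Ogura, and Hespanha [16] allowed continuous-valued delays that form a Markov chain of any order $p$. Using the theory in [7, 8], they computed the optimal controller under stochastic stabilizability and detectability, and tested these properties by gridding. They regarded the choice of $p$ as a compromise between accuracy and computation. Later work on jump systems in Borel spaces, such as [17], also takes the chain as given.

A second approach admits every delay sequence with values in a given set. For switched linear systems, Hu, Shen, and Lee [9, 10] introduced the optimal stabilizing rate against adversarial switching and bounded it by seminorms. For finitely many modes, Alves Lima, Della Rossa, and Girard characterized stabilizability by a hierarchy of linear matrix inequalities [1] and showed that static homogeneous feedback suffices [2]. Upper bounds on the min-max cost are given in [12].

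The two approaches have been compared for systems without inputs. The Berger–Wang formula [4], quantified by Bochi [5], shows that periodic sequences approach the worst growth rate. Chitour, Mazanti, and Sigalotti [6] determined when the Lyapunov exponent of a Markov chain of given order attains it. Periodic sequences are of little use once feedback is present, because the controller can anticipate them. For an integrator, for instance, any sequence known in advance permits deadbeat control.

In this paper, we ask whether a delay model of higher order can do more harm than one of lower order, when the controller knows the model and responds optimally. To our knowledge, this question has not been studied. Let $\rho_p$ be the worst optimal mean-square rate over models of order $p$, and let $\rho_*$ be the optimal rate against arbitrary delays. The answer has three parts.

1. If the delays range over an interval, then $\rho_1=\rho_2=\dots=\rho_*$ for every plant (Theorem 4.3). Hence a plant that is stabilizable under each first-order model, with a separate controller for each, is stabilizable under all delay sequences by one static nonlinear controller. If $\rho_*<1$, the worst LQ cost is likewise approached at first order (Theorem 4.6).
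2. On every compact delay set, $\rho_*\le(pd)^{2/p}\rho_p$ for $p\ge1$ (Theorem 5.3). The exponent is optimal up to a constant for $p\ge2$ and $d\ge24p$ (Theorem 6.3).
3. For two-valued delays and every $p\ge0$, some plant satisfies $\rho_p<1<\rho_{p+1}$. On an interval, $\rho_0<1<\rho_1$ can occur (Theorem 6.2).

The key step is to replace the adversary, who watches the state, by a random process that ignores it. This process follows a covector that the input cannot affect. On an interval, the covector can be recorded in small perturbations of the current delay. Such perturbations can restore controllability in a general jump system, and we show that the time-shift symmetry of a sampled-data system makes their effect on the worst rate arbitrarily small.

Section 2 formulates the problem, and Section 3 reduces it to inequalities between seminorms. Section 4 treats delay intervals, and Section 5 treats general delay sets. Section 6 gives examples in which the order matters.

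**Notation.** The Euclidean norm is $\|\cdot\|$, and $\|\xi\|_X^2:=\xi^\top X\xi$. For a seminorm $W$ on $\mathbb R^d$, set
$$K_W:=\{y:\ y^\top\xi\le W(\xi)\ \ \forall\xi\}.$$
This set is compact, convex, and symmetric. It spans $(\ker W)^\perp$, and its support function is $W$. Inequalities between seminorms are pointwise. The letters $c$ and $C$ denote positive constants that do not depend on the time index.

## 2. Problem Statement

Consider the plant
$$\dot x(t)=A_cx(t)+B_cu(t),\qquad x(t)\in\mathbb R^n,\quad u(t)\in\mathbb R^m.$$
The sample $x(kh)$ reaches the controller at time $t_k:=kh+\tau_k$, together with the value of $\tau_k$. The input then switches from $u_{k-1}$ to $u_k$ and is held until $t_{k+1}$. All delays belong to a nonempty compact set $\mathcal D\subset[0,h)$.

Put $d:=n+m$, let $\xi_k\in\mathbb R^d$ stack $x(kh)$ and $u_{k-1}$, and define
$$H:=\begin{bmatrix}A_c&B_c\\0&0\end{bmatrix},\qquad \Phi:=e^{hH},\qquad B(\tau):=e^{(h-\tau)H}\begin{bmatrix}0\\I\end{bmatrix},\qquad A(\tau):=\Phi-B(\tau)\begin{bmatrix}0&I\end{bmatrix}.$$
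These are the matrices of [16]. With $v_k:=u_k-u_{k-1}$,
$$\xi_{k+1}=A(\tau_k)\xi_k+B(\tau_k)u_k=\Phi\xi_k+B(\tau_k)v_k. \tag{2.1}$$
Between samples, $\|x(t)\|\le C(\|\xi_k\|+\|\xi_{k+1}\|)$, so it suffices to study $\xi_k$.

A *delay model of order* $p\ge0$ is a Borel transition kernel $\mathcal G$ from $\mathcal D^p$ to $\mathcal D$. Given the past, $\tau_k$ has law $\mathcal G(\phi_{k-1},\cdot)$, where $\phi_{k-1}:=(\tau_{k-1},\dots,\tau_{k-p})$. Order zero means independent and identically distributed delays. We write $E_\phi$ for expectation when $\phi_{-1}=\phi$. A *controller* chooses $u_k$ as a Borel function of $\xi_0$ and the delays up to and including $\tau_k$.

**Definition 2.1 (Optimal rates).** The number $\rho(\mathcal G)$ is the infimum of all $\lambda>0$ for which some controller and some $C$ satisfy
$$E_\phi\|\xi_k\|^2\le C\lambda^{2k}\|\xi_0\|^2\qquad\forall k,\ \xi_0,\ \phi.$$
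The number $\rho_*$ is the infimum of all $\lambda>0$ for which some controller and some $C$ satisfy $\|\xi_k\|\le C\lambda^k\|\xi_0\|$ for all $k$, all $\xi_0$, and all delay sequences in $\mathcal D$. Finally, $\rho_p$ is the supremum of $\rho(\mathcal G)$ over models of order $p$.

We call the system *stochastically stabilizable under* $\mathcal G$ if $\rho(\mathcal G)<1$. The following standard fact, proved in Appendix A, shows that this agrees with the usual notion.

**Proposition 2.2.** *Every rate $\lambda>\rho(\mathcal G)$ is achieved by a linear feedback $u_k=F(\tau_k,\phi_k)\xi_k$ with $F$ bounded and Borel. If $p\ge1$ and $\{\phi_k\}$ has a transition density with respect to a $\sigma$-finite measure, then $\rho(\mathcal G)<1$ is equivalent to stochastic stabilizability in the sense of [8, 16].*

A model of order $p$ is also one of order $p+1$, and a controller that works for all sequences works for every model. Therefore
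$$\rho_0\le\rho_1\le\rho_2\le\dots\le\rho_*. \tag{2.2}$$

**Problem 2.3.** Determine which inequalities in (2.2) can be strict, and how large the gap between $\rho_p$ and $\rho_*$ can be.

## 3. Reduction to Seminorm Inequalities

For a seminorm $W$, define the seminorms
$$\mathcal T_\tau W(\xi):=\inf_uW\big(A(\tau)\xi+B(\tau)u\big),\qquad \mathcal TW(\xi):=\max_{\tau\in\mathcal D}\mathcal T_\tau W(\xi).$$
The maximum exists because an infimum of continuous functions is upper semicontinuous. The next lemma is a variant of results in [2, 9, 10], and its normalization argument goes back to Barabanov [3]. We include a proof because $\mathcal D$ may be infinite.

**Lemma 3.1.** *Let $\lambda>0$.*

1. *If $\lambda>\rho_*$, there are a norm $V$ and a continuous feedback $\kappa(\xi,\tau)$, positively homogeneous of degree one in $\xi$, such that $V(A(\tau)\xi+B(\tau)\kappa(\xi,\tau))\le\lambda V(\xi)$ for all $\xi$ and $\tau$.*
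2. *If $\lambda<\rho_*$, there is a nonzero seminorm $W$ with $\mathcal TW\ge\lambda W$.*

*Proof.* The norms $V_0:=\|\cdot\|$ and $V_{j+1}:=\|\cdot\|+\lambda^{-1}\mathcal TV_j$ increase with $j$.

Suppose first that they are bounded on the unit sphere. They then converge uniformly there to a norm $V=\|\cdot\|+\lambda^{-1}\mathcal TV$. For each unit vector $\xi$ and each $\tau$, some $u$ therefore satisfies $V(A(\tau)\xi+B(\tau)u)<\lambda V(\xi)$. This inequality is open in $(\xi,\tau)$ and convex in $u$. A partition of unity and homogeneous extension give $\kappa$, and hence $\rho_*\le\lambda$.

Against any controller, choosing each $\tau_k$ to maximize $\mathcal T_\tau V_{j-k-1}(\xi_k)$ gives
$$V_j(\xi_0)\le\sum_{k=0}^j\lambda^{-k}\|\xi_k\|.$$
Thus the $V_j$ are bounded if $\lambda>\rho_*$, which proves statement 1.

If $\lambda<\rho_*$, then $a_j:=\max_{\|\xi\|=1}V_j(\xi)\to\infty$. A subsequence of $W_j:=V_j/a_j$ converges locally uniformly to a nonzero seminorm $W$. Moreover,
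$$W_j\le a_j^{-1}\|\cdot\|+\lambda^{-1}\mathcal TW_j .$$
Fix $\xi$, and pass to a further subsequence along which the maximizing delays converge to some $\tau$. Then $\lambda W(\xi)\le W(A(\tau)\xi+B(\tau)u)$ for every $u$. ∎

**Lemma 3.2.** *The seminorm $\mathcal TW$ is the support function of the compact set*
$$Y_W:=\{A(\tau)^\top y:\ \tau\in\mathcal D,\ y\in K_W,\ B(\tau)^\top y=0\}.$$
*Hence $\mathcal TW\ge\lambda W$ if and only if $\lambda K_W\subset\operatorname{conv}Y_W$.*

*Proof.* A linear functional is dominated by the seminorm $z\mapsto\inf_uW(z+B(\tau)u)$ exactly when it is dominated by $W$ and vanishes on the range of $B(\tau)$. By the Hahn–Banach theorem, this seminorm is the maximum of those functionals. Substitute $z=A(\tau)\xi$ and maximize over $\tau$. ∎

Note that $A(\tau)^\top y=\Phi^\top y$ whenever $B(\tau)^\top y=0$.

## 4. Delays in an Interval

In this section, $\mathcal D=[\tau_{\min},\tau_{\max}]$ with $\tau_{\min}<\tau_{\max}$. Densities are taken with respect to Lebesgue measure. We use the time-shift identity
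$$e^{sH}B(\tau+s)=B(\tau). \tag{4.1}$$

### 4.1. Stochastic Stabilizability

The seminorm in Lemma 3.1 may have a kernel, for example under pathological sampling. The inequality $\mathcal TW\ge\lambda W$ may then depend on isolated delay values, which a model with a density never produces. We remove this difficulty by making the kernel invariant under $H$.

**Lemma 4.1.** *For every $\lambda\in(0,\rho_*)$, there is a nonzero seminorm $W$ such that $\mathcal TW\ge\lambda W$ and $H\ker W\subset\ker W$.*

*Proof.* Take $\lambda'\in(\lambda,\rho_*)$ and a nonzero seminorm $W_0$ with $\mathcal TW_0\ge\lambda'W_0$. Choose $\epsilon>0$ such that $(1-\epsilon)\lambda'\ge(1+\epsilon)\lambda$.

By the Cayley–Hamilton theorem,
$$e^{sH}=\sum_{i=0}^{d-1}a_i(s)H^i,\qquad a_i(s)=\frac{s^i}{i!}+O(|s|^d)\quad(s\to0).$$
For small $\theta>0$ and $0\le i,j<d$, set $c_i:=\theta^{-(d-i)^2}$ and $s_j:=\theta^{2(d-j)}$. Then
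$$s_j^i/c_i=\theta^{(i-j)^2+d^2-j^2}.$$
We can thus fix $\theta$ so small that $2s_j\le\tau_{\max}-\tau_{\min}$ and, for all $j$ and $s=\pm s_j$,
$$a_j(s)\ne0,\qquad \sum_{i\ne j}\frac{|a_i(s)|}{c_i}\le\epsilon\,\frac{|a_j(s)|}{c_j}.$$

For any seminorm $S$, put $\widetilde S(\xi):=\max_{0\le i<d}c_iS(H^i\xi)$. If $s=\pm s_j$ and $\gamma:=c_j/|a_j(s)|$, the triangle inequality gives
$$\big|\gamma S(e^{sH}\xi)-c_jS(H^j\xi)\big|\le\epsilon\,\widetilde S(\xi)\qquad\forall\xi. \tag{4.2}$$

Let $W:=\widetilde W_0$. It is nonzero, and its kernel is $H$-invariant by the Cayley–Hamilton theorem. Fix $\xi$, and choose $(j,\tau)$ to maximize $c_j\mathcal T_\tau W_0(H^j\xi)$. The maximum $\beta$ satisfies $\beta\ge\lambda'W(\xi)$.

Choose $s=\pm s_j$ with $\tau+s\in\mathcal D$, and let $z=\Phi\xi+B(\tau+s)v$ with $v$ arbitrary. By (4.1),
$$e^{sH}z=\Phi e^{sH}\xi+B(\tau)v.$$
Apply (4.2) first to $S=W_0$ at $z$. Then apply it to $S=\mathcal T_\tau W_0$ at $\xi$, where $\widetilde S(\xi)=c_jS(H^j\xi)=\beta$. We obtain
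$$(1+\epsilon)W(z)\ge\gamma W_0(e^{sH}z)\ge\gamma\,\mathcal T_\tau W_0(e^{sH}\xi)\ge(1-\epsilon)\beta.$$
Hence $\mathcal T_{\tau+s}W(\xi)\ge\lambda W(\xi)$. ∎

The next lemma gives a finite grid on which no controller can achieve a rate below $\lambda$.

**Lemma 4.2.** *For every $\lambda\in(0,\rho_*)$, there are disjoint nondegenerate intervals $I_1,\dots,I_M\subset\mathcal D$, a stochastic matrix $P$ with positive entries, and nonzero seminorms $W_1,\dots,W_M$ such that*
$$\sum_{j=1}^MP_{ij}\inf_{\ell\in I_j}\mathcal T_\ell W_j(\xi)\ge\lambda W_i(\xi)\qquad\forall\xi,\ \forall i. \tag{4.3}$$

*Proof.* Take $\lambda'\in(\lambda,\rho_*)$, and let $W$ be given by Lemma 4.1 for $\lambda'$. Choose $\epsilon\in(0,1)$ with $(1-\epsilon)^3\lambda'\ge(1+\epsilon)\lambda$. The space $Z:=(\ker W)^\perp$ is $H^\top$-invariant, so it contains $Y_W$. The set $K_W$ is a neighborhood of the origin in $Z$.

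By compactness, there are $y_j\in K_W$ and $\sigma_j\in\mathcal D$, $j=1,\dots,M$, such that $B(\sigma_j)^\top y_j=0$ and
$$Y_W\subset\bigcup_j\big(\Phi^\top y_j+\epsilon\lambda'K_W\big).$$
Lemma 3.2 then gives
$$\max_j\,y_j^\top\Phi\xi\ge(1-\epsilon)\lambda'W(\xi)\qquad\forall\xi. \tag{4.4}$$
Equivalently, $(1-\epsilon)\lambda'K_W$ lies in the convex hull of the vectors $\Phi^\top y_j$. Hence some stochastic matrix $P^0$ satisfies
$$(1-\epsilon)\lambda'y_i=\sum_jP^0_{ij}\Phi^\top y_j\qquad\forall i.$$
Define
$$P_{ij}:=(1-\epsilon)P^0_{ij}+\frac{\epsilon}{M},\qquad W_i(\xi):=\sum_jP_{ij}|y_j^\top\Phi\xi|,\qquad\lambda_1:=(1-\epsilon)^2\lambda'.$$
Then $W_i(\xi)\ge\lambda_1|y_i^\top\xi|$. By (4.4), we also have $W_i\ge cW$.

Put $y_j(\ell):=e^{(\ell-\sigma_j)H^\top}y_j$. By (4.1), $B(\ell)^\top y_j(\ell)=0$. The vectors $y_j(\ell)-y_j$ and $\Phi^\top(y_j(\ell)-y_j)$ lie in $Z$ and tend to zero as $\ell\to\sigma_j$. Since $W_i\ge cW$, the following holds for all $i$, $z$, and $\xi$ when $\ell$ is close to $\sigma_j$:
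$$\lambda_1|(y_j(\ell)-y_j)^\top z|\le\epsilon W_j(z),\qquad |(y_j(\ell)-y_j)^\top\Phi\xi|\le\epsilon W_i(\xi).$$
Choose disjoint nondegenerate intervals $I_j\subset\mathcal D$ on which these bounds hold. They need not contain $\sigma_j$.

For $\ell\in I_j$ and $z=\Phi\xi+B(\ell)v$,
$$(1+\epsilon)W_j(z)\ge\lambda_1|y_j(\ell)^\top z|=\lambda_1|y_j(\ell)^\top\Phi\xi|\ge\lambda_1\big(|y_j^\top\Phi\xi|-\epsilon W_i(\xi)\big).$$
Take the infimum over $\ell$ and $v$, multiply by $P_{ij}$, and sum over $j$. This yields (4.3). ∎

We can now prove the main result.

**Theorem 4.3.** *Let $\mathcal D$ be a nondegenerate interval. For every plant and sampling period, $\rho_p=\rho_*$ for all $p\ge1$. More precisely:*

1. *Let $\lambda<\rho_*$, let $\delta>0$, and let $f$ be a smooth positive probability density on $\mathcal D$. There is a first-order model $\mathcal G$ with a smooth positive transition density and invariant density $f$ such that $\rho(\mathcal G)\ge\lambda$. In stationarity, the law of $(\tau_k,\tau_{k+1})$ is within $\delta$ of $f\otimes f$ in total variation.*
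2. *Some first-order model with a Borel transition density satisfies $\rho(\mathcal G)=\rho_*$.*

*Proof.* We may assume that $\rho_*>0$ and $\lambda>0$.

*Statement 1.* Apply Lemma 4.2 with some $\lambda'\in(\lambda,\rho_*)$, and choose $\epsilon>0$ with $(1-2\epsilon)\lambda'\ge\lambda$. Let $\nu$ be the invariant probability vector of $P$, whose entries are positive. For every sufficiently small $\eta\in(0,\delta/2)$, there are smooth functions $\chi_j$ supported in $I_j$ such that
$$0\le\chi_j\le1-\epsilon,\qquad\int\chi_jf=\eta\nu_j,\qquad\int\chi_j^2f\ge(1-2\epsilon)\eta\nu_j.$$
Indeed, take a bump that is close to $1-\epsilon$ times an indicator function, and adjust its width.

Put $\chi:=\sum_j\chi_j$ and
$$g(\tau,\ell):=f(\ell)\left(\sum_{i,j}\frac{P_{ij}}{\eta\nu_j}\chi_i(\tau)\chi_j(\ell)+\frac{(1-\chi(\tau))(1-\chi(\ell))}{1-\eta}\right).$$
This function is smooth and positive, and it integrates to one in $\ell$. Since $\nu P=\nu$, we have $\int f(\tau)g(\tau,\ell)\,d\tau=f(\ell)$. Both $f(\tau)g(\tau,\ell)$ and $f(\tau)f(\ell)$ dominate the function
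$$(1-\chi(\tau))(1-\chi(\ell))f(\tau)f(\ell),$$
whose integral is $(1-\eta)^2$. Their total variation distance is therefore at most $2\eta$.

Fix any controller, and set $\Lambda_k:=\sum_i\chi_i(\tau_{k-1})W_i(\xi_k)$. By construction,
$$\int g(\tau,\ell)\chi_j(\ell)\,d\ell\ge(1-2\epsilon)\sum_i\chi_i(\tau)P_{ij}.$$
The state $\xi_k$ is determined before $\tau_k$ is drawn. Thus (4.3) gives
$$E_\phi[\Lambda_{k+1}\mid\tau_0,\dots,\tau_{k-1}]\ge(1-2\epsilon)\lambda'\Lambda_k\ge\lambda\Lambda_k.$$
Since $g$ is bounded below, (4.3) also gives $E_\phi\Lambda_1\ge cW_1(\xi_0)$ for every $\phi$. Consequently,
$$E_\phi\|\xi_k\|\ge c\lambda^kW_1(\xi_0)\qquad\forall k\ge1.$$
By Jensen's inequality, $\rho(\mathcal G)\ge\lambda$.

*Statement 2.* Partition $\mathcal D$ into Borel sets $\mathcal D_1,\mathcal D_2,\dots$, each of which meets every subinterval in positive measure. Let $(I_j^r,P^r,W_j^r)$ be given by Lemma 4.2 for a sequence $\lambda_r\uparrow\rho_*$.

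From a delay in $I_i^r\cap\mathcal D_r$, choose $j$ with probability $P^r_{ij}$, and draw the next delay uniformly from $I_j^r\cap\mathcal D_r$. From all remaining delays, draw it uniformly from $\mathcal D$. If $\phi\in I_i^r\cap\mathcal D_r$, iterating (4.3) gives
$$E_\phi\|\xi_k\|\ge c_r\lambda_r^kW_i^r(\xi_0)$$
for every controller, with $c_r>0$. Hence $\rho(\mathcal G)\ge\lambda_r$ for all $r$. The proof is completed by (2.2). ∎

**Corollary 4.4.** *On a nondegenerate delay interval, the following are equivalent:*

1. *The system is stochastically stabilizable under every first-order model with a Borel transition density.*
2. *The system is stochastically stabilizable under every model of every order.*
3. *One continuous, positively homogeneous feedback $u_k=\kappa(\xi_k,\tau_k)$ stabilizes the system exponentially, uniformly over all delay sequences.*

*Proof.* Statement 1 implies $\rho_*<1$ by Theorem 4.3, and Lemma 3.1 then gives statement 3. The implications $3\Rightarrow2\Rightarrow1$ are immediate. ∎

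**Remark 4.5.** Statement 1 of Theorem 4.3 fails for general jump systems. For $\xi_{k+1}=2\xi_k+\tau_ku_k$ with $\mathcal D=[0,1]$, we have $\rho_*=2$, while every model with a density has rate zero. Note also that the density $g$ above is sharply peaked. The theorem does not say that a first-order model fitted to data can safely replace a particular model of higher order.

### 4.2. LQ Cost

Let $Q_c\ge0$ and $R_c>0$, and consider the cost
$$\int_0^\infty\big(x^\top Q_cx+u^\top R_cu\big)\,dt.$$
Denote its optimal expected value under $\mathcal G$ by $J(\mathcal G,\phi,\xi_0)$. Denote by $J_*(\xi_0)$ the infimum over controllers of its supremum over delay sequences.

**Theorem 4.6.** *Let $\mathcal D$ be a nondegenerate interval, and assume that $\rho_*<1$. For every $\xi_0$,*
$$\sup_{\mathcal G,\,\phi}J(\mathcal G,\phi,\xi_0)=J_*(\xi_0),$$
*where $\mathcal G$ ranges over first-order models with smooth positive transition densities and $\phi$ ranges over $\mathcal D$.*

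The proof is given in Appendix B. Since $J\le J_*$ for every model, higher orders do not increase this supremum.

## 5. General Delay Sets

We now let $\mathcal D$ be any compact set. If it is finite, the delays have no room to record extra information. We first construct a harmful process made of independent blocks, and then dominate it by a time-homogeneous chain.

**Lemma 5.1.** *Let $W$ be a nonzero seminorm with $\mathcal TW\ge\lambda W$, where $\lambda>0$. For every $N\ge1$, there is a finitely supported law $\pi$ on $\mathcal D^N$ such that every controller satisfies*
$$E_\pi W(\xi_N)\ge d^{-1}\lambda^NW(\xi_0)\qquad\forall\xi_0.$$

*Proof.* We claim that, for each $y\in K_W$ and $N\ge0$, some finitely supported law $\pi_y^N$ satisfies
$$E_{\pi_y^N}W(\xi_N)\ge\lambda^N|y^\top\xi_0|$$
for all controllers and initial states. This is clear for $N=0$.

For the induction step, use Lemma 3.2 to write $\lambda y$ as a finite convex combination
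$$\lambda y=\sum_ia_iA(\sigma_i)^\top y_i,\qquad y_i\in K_W,\quad B(\sigma_i)^\top y_i=0.$$
Choose $i$ with probability $a_i$, set $\tau_0=\sigma_i$, and draw the remaining delays from $\pi_{y_i}^{N-1}$. Given $i$, we have $y_i^\top\xi_1=y_i^\top A(\sigma_i)\xi_0$ for every input. Hence
$$EW(\xi_N)\ge\lambda^{N-1}\sum_ia_i|y_i^\top A(\sigma_i)\xi_0|\ge\lambda^N|y^\top\xi_0|,$$
which proves the claim.

Next take an Auerbach basis, that is, a basis $b_1,\dots,b_e\in K_W$ of the span of $K_W$ with maximal absolute determinant. By Cramer's rule, every element of $K_W$ has coordinates in $[-1,1]$. Therefore $W(\xi)\le\sum_j|b_j^\top\xi|$. Since $e\le d$, the average of the laws $\pi^N_{b_j}$ has the required property. ∎

The next proof uses two familiar tools from thermodynamic formalism: a Hölder estimate over residue classes and the Perron–Frobenius normalization of a positive weight.

**Lemma 5.2.** *Let $\Sigma$ be finite, let $\pi$ be a positive law on $\Sigma^N$, and let $\mathbb Q$ be the law of a concatenation of independent $\pi$-blocks. There is a model of order $2N-2$ on $\Sigma$ whose path probabilities satisfy*
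$$\mathbb P_\phi(w)\ge cN^{-k/N}\mathbb Q(w)\qquad\forall k,\ \forall w\in\Sigma^k,\ \forall\phi.$$

*Proof.* The case $N=1$ is trivial, so let $N\ge2$. Index $w$ by $0,\dots,k-1$, and use $\phi$ for its $2N-2$ entries of negative index.

For an integer $s$ with residue $\bar s\in\{0,\dots,N-1\}$ modulo $N$, let $\pi_s(w;j)$ be the conditional probability that a $\pi$-block beginning with the $\bar s$ letters $w_{j-\bar s},\dots,w_{j-1}$ continues with $w_j$. Then
$$\mathbb Q(w)=\prod_{j=0}^{k-1}\pi_j(w;j).$$
Define
$$\Psi_i(w):=\max_{0\le s<N}\ \prod_{j=i-N+1}^{i}\pi_{s+j}(w;j).$$
Because the maximum runs over all residues, $\Psi_i(w)=\Psi(w_{i-2N+2},\dots,w_i)$ for one positive function $\Psi$. For each $s$, the product sums to one over the last $N$ letters. Thus the sum of $\Psi$ over its last $N$ arguments is at most $N$.

Consider the nonnegative matrix indexed by $\Sigma^{2N-2}$ that gives weight $\Psi^{1/N}$ to the transition from a history $\phi$ to the history $\phi^+$ obtained by appending one letter. This matrix is irreducible. Let $r$ be its Perron root and $\psi$ a positive right eigenvector. The numbers
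$$\frac{\Psi^{1/N}\,\psi(\phi^+)}{r\,\psi(\phi)}$$
are then the transition probabilities of a model of order $2N-2$.

We first bound $r$. If $k$ is a multiple of $N$, Hölder's inequality gives
$$\sum_{w\in\Sigma^k}\prod_{i=0}^{k-1}\Psi_i(w)^{1/N}\le\prod_{a=0}^{N-1}\Bigg(\sum_{w\in\Sigma^k}\ \prod_{\substack{0\le i<k\\ i\equiv a\ (\mathrm{mod}\ N)}}\Psi_i(w)\Bigg)^{1/N}\le|\Sigma|^NN^{k/N}.$$
For the last step, sum over the letters from right to left. Fewer than $N$ final letters do not appear in the product, and each factor $\Psi_i$ then contributes at most $N$. The left side is a row sum of the $k$th power of the matrix, so $r\le N^{1/N}$.

Finally, take $s=0$ in the definition of $\Psi_i$. Each factor $\pi_j(w;j)\le1$ occurs in at most $N$ windows, and the factors with $j<0$ are bounded below. Hence
$$\mathbb P_\phi(w)\ge c\,r^{-k}\prod_{i=0}^{k-1}\Psi_i(w)^{1/N}\ge c'N^{-k/N}\mathbb Q(w).\qquad∎$$

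**Theorem 5.3.** *For every compact delay set and every $p\ge0$,*
$$\rho_p\le\rho_*\le\big(d\sqrt N\big)^{1/N}\rho_p,\qquad N:=\lfloor p/2\rfloor+1.$$
*In particular, $\rho_*\le d\rho_0$, and $\rho_*\le(pd)^{2/p}\rho_p$ for $p\ge1$.*

*Proof.* Let $0<\lambda<\rho_*$, and take $W$ and $\pi$ from Lemmas 3.1 and 5.1. Choose a finite set $\Sigma\subset\mathcal D$ such that $\pi$ is supported on $\Sigma^N$. Mixing $\pi$ with the uniform law makes it positive and loses only a factor $1-\epsilon$ in Lemma 5.1. Conditioning on successive blocks gives
$$E_{\mathbb Q}W(\xi_k)\ge\big((1-\epsilon)d^{-1}\lambda^N\big)^{k/N}W(\xi_0)$$
for every controller and every multiple $k$ of $N$.

Let $\mathcal G$ be the model in Lemma 5.2, extended arbitrarily to histories outside $\Sigma^{2N-2}$. Its order is at most $p$. For $\phi\in\Sigma^{2N-2}$, Jensen's inequality yields
$$E_\phi W(\xi_k)^2\ge cN^{-k/N}\big((1-\epsilon)d^{-1}\lambda^N\big)^{2k/N}W(\xi_0)^2.$$
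Thus $\rho(\mathcal G)\ge\lambda(1-\epsilon)^{1/N}(d\sqrt N)^{-1/N}$. Let $\epsilon\to0$ and $\lambda\to\rho_*$. ∎

**Remark 5.4.** This proof uses only the continuity of $A(\cdot)$ and $B(\cdot)$ on a compact set. Theorem 5.3 therefore holds for every such switched linear system of dimension $d$ whose current mode is known to the controller.

## 6. Examples

We construct plants that cannot be controlled along one prescribed periodic delay pattern.

Let $q\ge1$ and $h:=2q+1$. Let $(\omega_i)_{i\in\mathbb Z}$ be an $L$-periodic sequence in $\{0,\dots,q\}$ that takes both values $0$ and $q$. Put
$$\mathcal S:=\{ih+\omega_i:\ i\in\mathbb Z\}.$$
We regard $\mathbb C^{hL}$ as a real state space, and index its basis $e_j$ by $j$ modulo $hL$. Define the unitary matrix $U$ by $Ue_j:=e^{\mathrm i}e_{j+1}$. Since $e^{\mathrm i}$ is not a root of unity, $U=e^\Omega$ for an invertible skew-Hermitian matrix $\Omega$.

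For $\alpha\ge0$, set $A_c:=\alpha I+\Omega$, and let the columns of $B_c$ be the vectors $e_j$ with $j\notin\mathcal S$. The real dimensions are $n=2hL$ and $m=2(h-1)L$.

We use the coordinates $\zeta=(y,u)$ with $y:=A_cx+B_cu$, which are equivalent to $(x,u)$. Between updates, $\dot y=A_cy$. At time $t_k$, the pair $(y,u)$ jumps by $(B_cv_k,v_k)$.

For integer delays, follow coordinate $j+t$ of $y$ at the integer times $t$. The flow multiplies it by $e^{\alpha+\mathrm i}$ in each unit of time. The update at $t_k$ cannot change it if $j+t_k\in\mathcal S$. In particular, if $\tau_k=\omega_k$ for all $k$, every controller gives
$$\|y(t)\|\ge e^{\alpha t}|e_0^*y(0)|\qquad\text{at all integer times }t\ge0. \tag{6.1}$$

**Lemma 6.1.** *Let $k\ge L$, let $\tau_0,\dots,\tau_{k-1}\in\{0,\dots,q\}$, and write $j=ah+b$ with $|b|\le q$. If $j+t_i\in\mathcal S$ for all $i<k$, then $b=0$ and $\tau_i=\omega_{i+a}$ for all $i<k$.*

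*Proof.* We have $j+t_i=(i+a)h+b+\tau_i$ with $-q\le b+\tau_i\le2q$. The only element of $\mathcal S$ in this range is $(i+a)h+\omega_{i+a}$. Hence $b+\tau_i=\omega_{i+a}$. Since $\omega$ takes the values $0$ and $q$ in each period, $b=0$. ∎

**Theorem 6.2.** *Let $h=3$ and $\mathcal D=\{0,1\}$. For every $p\ge0$, there is a plant with $d=10(p+2)$ such that*
$$\rho_p<1<\rho_{p+1}.$$
*For $p=0$, this also holds with $\mathcal D=[0,1]$.*

*Proof.* Take $q=1$, and let $\omega$ repeat the word $0^{p+1}1$. This sequence is generated by a rule of order $p+1$: produce $1$ exactly when the last $p+1$ delays are all $0$. By (6.1), $\rho_{p+1}\ge e^{3\alpha}>1$ for every $\alpha>0$.

For the upper bound, use the controller
$$v_k=-\tfrac12\big(B_c^*y(t_k^-)+u_{k-1}\big).$$
Each update is then the orthogonal projection onto $\{B_c^*y+u=0\}$. The transition matrix $M_\alpha(\tau)$ of $\zeta$ over one sampling period is continuous in $(\alpha,\tau)$, and $\|M_0(\tau)\|\le1$.

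Let $\alpha=0$. Suppose that a nonzero trajectory keeps its norm along an infinite sequence of delays in $\{0,1\}$. Then every $v_k$ vanishes, $u$ is constant, and
$$B_c^*U^{t_k}y(0)=-u\qquad\forall k.$$
Two of the times $t_k$ differ by a positive multiple $r$ of $hL$. Since $U^r=e^{\mathrm ir}I\ne I$, it follows that $u=0$. Any nonzero coordinate $j$ of $y(0)$ therefore satisfies $j+t_k\in\mathcal S$ for all $k$. By Lemma 6.1, the delay sequence is a shift of $\omega$.

No deterministic rule of order $p$ generates a shift of $\omega$, because $0^p$ is followed in $\omega$ by both letters. Along a sequence generated by such a rule, the initial states with $v_0=\dots=v_{k-1}=0$ thus form decreasing subspaces with trivial intersection. There are finitely many rules and initial histories. Hence there are $K$ and $\theta<1$ such that, along all these sequences,
$$\|M_0(\tau_{K-1})\cdots M_0(\tau_0)\|\le\theta.$$

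Now take any model of order $p$. With probability at least $2^{-K}$, it follows for $K$ steps the deterministic rule that selects a most likely successor. Therefore
$$E_\phi\|M_0(\tau_{K-1})\cdots M_0(\tau_0)\|^2\le1-2^{-K}(1-\theta^2).$$
By continuity, this expectation stays below one for small $\alpha>0$, uniformly in the model and in $\phi$. The Markov property gives $\rho_p<1$.

Finally, let $p=0$ and $\mathcal D=[0,1]$. The matrix $M_0(\tau)$ is unitarily similar to $M_0(0)$, so $\|M_0(\tau)^K\|\le\theta$ for every $\tau$. Split $[0,1]$ into $J$ intervals so short that any product of $K$ factors with delays in the same interval has norm at most $(1+\theta)/2$. One interval has probability at least $1/J$. The preceding argument applies with $J^{-K}$ in place of $2^{-K}$. ∎

The same construction shows that Theorem 5.3 is sharp.

**Theorem 6.3.** *Let $p\ge2$ and $d\ge24p$. There are a plant with $n+m\le d$, a sampling period, and a finite delay set such that*
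$$\rho_p\le1,\qquad\rho_*\ge(pd)^{1/(36p)}.$$

*Proof.* Put $q:=\lfloor\sqrt{d/(24p)}\rfloor$ and $\mathcal D:=\{0,\dots,q\}$. Let $\omega$ repeat the word
$$0^{2p-1}\,1\;\;0^{2p-1}\,2\;\cdots\;0^{2p-1}\,q.$$
Then $L=2pq$ and $n+m\le4hL\le24pq^2\le d$. Choose $\alpha$ so that $e^{\alpha h}=(pq)^{1/(4p)}$. Since $pq\ge2$, we have $pd\le96(pq)^2\le(pq)^9$. The bound on $\rho_*$ follows from (6.1).

Take a model of order $p$, and let $x_a$ be the probability that the history $0^p$ is followed by $a$. In one period of $\omega$, this history is followed $(p-1)q$ times by $0$ and once by each $a\ge1$. By the arithmetic-geometric mean inequality, the product of the transition probabilities over a period is at most
$$x_0^{(p-1)q}\prod_{a=1}^qx_a\le\Big(\frac{x_0^{p-1}(1-x_0)}{q}\Big)^q\le(pq)^{-q}.$$
The probability of following a given shift of $\omega$ for $k$ steps is therefore at most $C(pq)^{-k/(2p)}$.

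Use the controller $v_k=-B_c^*y(t_k^-)$, which sets all coordinates of $y$ outside $\mathcal S$ to zero. By Lemma 6.1,
$$E_\phi\|y(kh^-)\|^2\le Ce^{2\alpha hk}(pq)^{-k/(2p)}\|\xi_0\|^2=C\|\xi_0\|^2.$$
Thus $v_k$ is bounded in mean square, and the root mean square of $u_k$ grows at most linearly. This proves $\rho_p\le1$. ∎

## 7. Concluding Remarks

We determined how the order of a Markov delay model affects the worst optimal rate of a sampled-data system with time stamps. On a delay interval, the hierarchy of rates ends at order one, where it meets robust stabilization. For two-valued delays, every step of the hierarchy can be strict. Over all plants with $n+m\le d$ and all compact delay sets, the largest possible value of $\log(\rho_*/\rho_p)$ has order $\log(pd)/p$ when $p\ge2$ and $d\ge24p$.

Two questions remain open. We do not know whether the factor $\log p$ is needed when $d$ is fixed. We also have not determined how the order matters when the transition density must satisfy a prescribed bound, as it does for autoregressive models with a fixed noise level.

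## Appendix A. Proof of Proposition 2.2

Let $\phi^+$ denote the history $\phi$ updated by a new delay $\ell$. Set $X_0:=I$ and
$$\|\xi\|^2_{X_{j+1}(\phi)}:=\|\xi\|^2+\lambda^{-2}\int\min_u\|A(\ell)\xi+B(\ell)u\|^2_{X_j(\phi^+)}\,\mathcal G(\phi,d\ell).$$
By dynamic programming, $\|\xi_0\|^2_{X_j(\phi)}$ is the minimum of $E_\phi\sum_{k\le j}\lambda^{-2k}\|\xi_k\|^2$. The matrices $X_j$ therefore increase, and they are uniformly bounded because $\lambda>\rho(\mathcal G)$. Their limit $X$ is a fixed point of the recursion with $I\le X\le CI$.

Since $B^\top B\ge I$, the minimizing gain $F=-(B^\top XB)^{-1}B^\top XA$ is bounded. It satisfies
$$E_\phi\|\xi_{k+1}\|^2_{X(\phi_k)}\le\lambda^2E_\phi\|\xi_k\|^2_{X(\phi_{k-1})},$$
which proves the first assertion.

For the second, we use the following result of [7], recalled in [16, Section 4]. The closed-loop second-moment operator on $L^1$ has spectral radius below one if and only if some essentially bounded $S\ge0$ and some $\epsilon>0$ satisfy, almost everywhere,
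$$S(\phi_k)-A_F(\phi_k)^\top E[S(\phi_{k+1})\mid\phi_k]\,A_F(\phi_k)\ge\epsilon I,\qquad A_F:=A+BF.$$
If $\rho(\mathcal G)<\lambda<1$, take $S:=I+\lambda^{-2}A_F^\top XA_F$. The conditional expectation then equals $X(\phi_k)$, and the inequality holds with $\epsilon=1$.

Conversely, if the spectral radius is below one, second moments decay at a uniform exponential rate for all absolutely continuous laws of $\phi_0$. The law of $\phi_0$ given $\phi_{-1}$ is of this kind, so $\rho(\mathcal G)<1$. ∎

## Appendix B. Proof of Theorem 4.6

Only the inequality $\sup J\ge J_*$ needs proof. The cost over one sampling period is a nonnegative quadratic form $\mathcal C(\tau_k,\xi_k,u_k)$ in $(\xi_k,u_k)$ [16, Section 3]. It is continuous in $\tau_k$ and is at least $(h-\tau_{\max})u_k^\top R_cu_k$.

We first reduce to a finite horizon. Put $V_0:=0$ and
$$V_{N+1}(\xi):=\max_{\tau\in\mathcal D}\min_u\big[\mathcal C(\tau,\xi,u)+V_N(A(\tau)\xi+B(\tau)u)\big].$$
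These functions are convex and increase with $N$. An adversary who chooses maximizing delays shows that $V_N\le J_*$, and $\rho_*<1$ gives $J_*(\xi)\le C\|\xi\|^2$. The minimizing inputs are thus unique and bounded by $C'\|\xi\|$.

It follows that $V_N$ converges locally uniformly to a fixed point $V$ of the recursion. The minimizing feedback for $V$ is continuous and costs at most $V(\xi_0)$ along every delay sequence. Hence $V_N\uparrow J_*$.

Fix $N$ and $\epsilon>0$. By continuity and the bound on the minimizers, restricting the delays to a sufficiently fine finite set $\Sigma\subset\mathcal D$ lowers $V_N(\xi_0)$ by less than $\epsilon$. On $\Sigma^N$, a controller is a finite list of inputs, and the cost of each delay word is convex in that list. The minimax theorem [15] gives a law $\pi$ on $\Sigma^N$ whose optimal expected cost is at least $V_N(\xi_0)-\epsilon$. At the price of another $\epsilon$, we may take $\pi$ positive.

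For $S\ge0$, define $\mathcal R_\sigma(S)$ by
$$\|\xi\|^2_{\mathcal R_\sigma(S)}:=\min_u\big[\mathcal C(\sigma,\xi,u)+\|A(\sigma)\xi+B(\sigma)u\|_S^2\big].$$
This map is continuous in $(\sigma,S)$. The optimal cost under $\pi$ is $\|\xi_0\|^2_{S_\emptyset}$, where $S_w:=0$ for words of length $N$ and
$$S_w:=\sum_{\sigma\in\Sigma}\pi(\sigma\mid w)\,\mathcal R_\sigma(S_{w\sigma})$$
for shorter words.

Given $\delta>0$, assign disjoint nondegenerate closed intervals $I_w\subset\mathcal D$ to the words of length at most $N$. For $w\ne\emptyset$, place $I_w$ within distance $\delta$ of the last letter of $w$. A smooth partition of unity gives a smooth positive transition density $g$ such that
$$\int_{I_{w\sigma}}g(\tau,\ell)\,d\ell\ge(1-\delta)\,\pi(\sigma\mid w)\qquad\forall\tau\in I_w,\ |w|<N.$$

The finite-horizon optimal costs under $g$ are given by $S^0:=0$ and
$$S^{j+1}(\tau):=\int g(\tau,\ell)\,\mathcal R_\ell(S^j(\ell))\,d\ell.$$
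For $j\le N$, these matrices are bounded independently of $g$. Backward induction on $|w|$ and the continuity of $\mathcal R$ show that
$$\sup_{\tau\in I_w}\|S^{N-|w|}(\tau)-S_w\|\to0\qquad(\delta\to0).$$
For small $\delta$ and $\phi\in I_\emptyset$, we conclude that
$$J(\mathcal G,\phi,\xi_0)\ge\|\xi_0\|^2_{S^N(\phi)}\ge V_N(\xi_0)-3\epsilon.$$
Let $\epsilon\to0$ and $N\to\infty$. ∎
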